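# Near-Minimax Domain Adaptation with Kernel GLMs, without Spectral Conditions or Curvature Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel generalized linear models (GLMs) under covariate shift, given $n$ labeled source samples and $n_0$ unlabeled target samples. The excess risk bound of Weill and Wang (2026) requires bounded eigenfunctions and quadratic eigenvalue decay. For logistic regression, its constant is exponential in the norm bound $R$. We prove a bound that holds for every bounded kernel and sample size, contains one logarithm, and involves no lower bound on the curvature of the loss. We also prove a corresponding lower bound for each source–target pair. For kernel logistic regression, the two bounds match up to the logarithm and a polynomial in $R$, apart from an additive $1/n_0$ term. The minimax risk is that of the hardest linear problem formed by the Fisher information operators of the two domains.

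**Keywords:** Covariate shift, kernel GLMs, minimax risk, Fisher information, self-concordance.

## 1 Introduction

Under covariate shift, a predictor is trained on one covariate distribution and evaluated on another, while the response follows the same conditional law in both. For least squares, the difficulty of this task is governed by the two covariance operators. A GLM adds a complication, because the information in a label depends on the unknown regression function. In logistic regression, it varies by a factor exponential in the range of the logits.

Weill and Wang (2026) analyzed kernel GLMs by selecting among ridge-penalized likelihood estimators with pseudo-labels. Their theorem has three limitations. It imposes spectral conditions on the kernel. It replaces the curvature of the loss by its worst value. Finally, it summarizes the shift by one effective sample size, which can overstate the risk by a power of $n$. This paper removes all three.

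**Contributions.**

- **Methodology.** We build an imputation model whose error is small in every fixed direction, in a Fisher geometry that is learned along the way. The final predictor matches this model on finitely many linear functionals chosen from the covariates.
- **Theory.** Theorem 1 bounds the excess risk by a quantity that also bounds the minimax risk of the given source–target pair from below. Theorem 2 gives a polynomial-time variant that attains an effective sample size bound without target data. Proposition 1 shows that no tuning of the ridge-penalized likelihood can achieve either result.

**Related work.** The closest result is the main theorem of Weill and Wang (2026), which extends the least-squares analysis of Wang (2023). Ma et al. (2023) and Feng et al. (2023) treat kernel methods under density ratio conditions. The latter allow general losses, but assume bounded eigenfunctions and local strong convexity.

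For linear models with known covariate distributions, Lei et al. (2021), Pathak et al. (2024) and Liu et al. (2025) study the minimax risk of a given pair. Our complexity measure and lower bound adapt the approach of the last two papers. For parametric likelihoods, Ge et al. (2024) obtain Fisher information bounds once the sample size passes a problem-dependent threshold.

Self-concordance has long been used to avoid exponential constants (Bach, 2010; Faury et al., 2020). The directional bounds of Jun et al. (2021) require a burn-in. The refined kernel bounds of Marteau-Ferey et al. (2019b) concern a single distribution, and avoid exponential constants when the bias is small relative to the Dikin radius. We need neither condition.

Several of our tools have earlier sources. Nonlinearity biases plug-in estimators once the dimension reaches $\sqrt n$ (see Lin et al., 2024). We cancel this bias through Cauchy's integral formula, used for numerical differentiation by Lyness and Moler (1967). Its role resembles that of Richardson extrapolation in Dieuleveut et al. (2020). We follow the regularization path as in Marteau-Ferey et al. (2019a). The last step combines the polyhedral estimates of Juditsky and Nemirovski (2020) with the perceptron covering of Zhang (2002). The source-only variant adapts the interval rules of Lepski (1991) and Goldenshluger and Nemirovski (1997).

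**Notations.** Unless stated otherwise, $C$ and $\lesssim$ involve only universal constants. For positive semi-definite operators, $\|u\|_A^2=\langle u,Au\rangle$, and $A\approx_cB$ means $c^{-1}B\preceq A\preceq cB$. A finite sample is identified with its empirical distribution.

## 2 Problem setup

### 2.1 Kernel GLMs under covariate shift

Let $\Phi$ be a measurable feature map from $\mathcal X$ to a separable Hilbert space $\mathbb H$, and let $f_\theta(x)=\langle\Phi(x),\theta\rangle$. Write $\Theta=\{\|\theta\|\le R\}$ and $\Theta^+=\{\|\theta\|\le R+1\}$.

**Assumption 1 (Model and sampling).** We observe $n\ge2$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$, and an independent sample $\mathcal D_0$ of $n_0$ i.i.d. covariates from $Q$. Given $x$, the response has density $\exp\{[yf^*(x)-a(f^*(x))]/\tau\}$ with respect to a base measure. Here $a:\mathbb R\to\mathbb R$ is the known log-partition function, $a''>0$, and $f^*=f_{\theta^*}$ with $\theta^*\in\Theta$.

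For a covariate distribution $S$, define the excess risk and the Fisher operator by
$$
\mathcal R_S(f)=\mathbb E_S\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big],\qquad
H_S(\theta)=\mathbb E_S\big[a''(f_\theta)\,\Phi\otimes\Phi\big].
$$
The goal is to make $\mathcal R_Q$ small.

### 2.2 The existing guarantee

Let $\Sigma,\Sigma_0$ be the second-moment operators of $\Phi$ under $P,Q$, and let $\mu_{0j}$ be the eigenvalues of $\Sigma_0$. Let $k$ and $K$ be the extreme values of $a''$ on twice the range allowed for $f^*$. For a model constant $\mu$, put
$$n_{\rm eff}=\sup\{t\le n:\ t\Sigma_0\preceq n\Sigma+(\mu^2/k)I\}.$$
Suppressing other model constants, Weill and Wang (2026) prove that with probability $1-\delta$,
$$
\mathcal R_Q(\hat f)\le\zeta\Big[\inf_{\rho>0}\Big\{\rho+\frac1{n_{\rm eff}}\sum_j\frac{\mu_{0j}}{k\mu_{0j}+\rho}\Big\}+\frac1{n_{\rm eff}}+\frac1{n_0}\Big].\tag{1}
$$
The factor $\zeta$ is polylogarithmic in $(n,n_0,1/\delta)$ and polynomial in $K/k$. For logistic regression with $\|\Phi\|\le1$, this ratio is of order $e^{2R}$. They assume that both operators have eigenvalues $O(j^{-2})$ and uniformly bounded eigenfunctions, and that $\operatorname{supp}Q\subseteq\operatorname{supp}P$.

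## 3 Methodology

We use the units fixed in Assumption 2 below, under which $a$ extends to the complex rectangle $\mathcal Z=\{|\mathrm{Re}\,z|\le2R,\ |\mathrm{Im}\,z|\le1\}$. Given $\delta\in(0,1/e]$ and a large universal constant $c_0$, set
$$
\ell=R^2\log\frac{R(n+n_0)}{\delta},\qquad \eta=10^5R^3,\qquad t_0=\lceil500\eta\rceil,\qquad \Lambda=c_0\eta^2\ell .
$$
Let $w=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then
$$\mathbb Ew=1,\qquad \mathbb Ew^j=0\quad\text{for all integers }j\ge2.\tag{2}$$

**Algorithm 1 (Imputation model).**

*Input:* a batch $(x_t,y_t)_{t\le m}$, an operator $\hat H\succeq0$ and a level $\lambda>0$.

Put $\lambda_t=m\lambda/t$, $M_t=\hat H+\lambda_tI$ and $\theta_{t_0}=0$. For $t_0<t\le m$, draw an independent copy $w_t$ of $w$ and set
$$
\theta_t=\theta_{t-1}+\frac\eta tM_t^{-1}\Big[w_t\big\{y_t-a'(f_{\theta_{t-1}}(x_t))\big\}\Phi(x_t)-\frac{\lambda_t}{R^2}\theta_{t-1}\Big].
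$$

*Output:* $\mathrm{Re}\,\theta_m$. If $m\le t_0$, or if an argument of $a'$ leaves $\mathcal Z$, output $0$.

For a finite set $S\subset\mathcal X$, let $\mathcal C(S)$ consist of the sums $c$ of at most $3R^2$ terms $\pm\Phi(x)$, $x\in S$, that satisfy $|f_c|\le2R$ on $S$. Repeated terms are allowed.

**Algorithm 2 (Adaptation).**

*Step 1 (Splitting).* Let $m$ be the largest power of two with $2m\le n$. Put $m$ source samples in $\mathcal D_2$ and the rest in $\mathcal D_1$. From $\mathcal D_1$, take disjoint batches of sizes $1,2,4,\dots,m/2$.

*Step 2 (Fisher information).* Start from $\hat H=0$ and visit the batches in increasing size. On a batch $S$, run Algorithm 1 with $(\hat H,\Lambda/|S|)$ to get $\theta$, and replace $\hat H$ by $H_S(\theta)$.

*Step 3 (Imputation).* Put $\lambda=\Lambda/m$ and $\Gamma=\lambda(\hat H+\lambda I)^{-1}$. Run Algorithm 1 on $\mathcal D_2$ with $(\hat H,\lambda)$ to get $\tilde\theta$.

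*Step 4 (Test directions).* For each $c\in\mathcal C(\mathcal D_0)$, solve the following program on the span of the features of $\mathcal D_0\cup\mathcal D_1$:
$$
\min\big\{R^2\rho+\operatorname{Tr}(B\Gamma):\ \rho\ge0,\ B\succeq0,\ H_{\mathcal D_0}(c)\preceq\rho I+B\big\}.\tag{3}
$$
Write the optimal $B$ as $\sum_iu_{c,i}\otimes u_{c,i}$ with at most $n+n_0$ terms. Let $\mathcal U$ contain all the $u_{c,i}$ and all the features of $\mathcal D_1$.

*Output:* $\hat f=f_{\hat\theta}$, where $\hat\theta$ is the point of least norm in $\Theta^+$ such that
$$|\langle u,\hat\theta-\tilde\theta\rangle|\le\|u\|_\Gamma/10\qquad\text{for all }u\in\mathcal U.$$
If there is no such point, take $\hat\theta=0$.

**A source-only variant.** Step 4 solves $(2n_0+1)^{O(R^2)}$ programs. The following replacement for Steps 3 and 4 takes polynomial time for all $R$ and uses no target data.

For $0\le j\le\lceil\log_2n\rceil$, run Algorithm 1 on $\mathcal D_2$ with $(\hat H,2^j\lambda)$ to get $\tilde\theta_j$. At a query point $x$, let $I_j(x)$ be the interval with center $f_{\tilde\theta_j}(x)$ and radius
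$$s_j(x)=\tfrac1{10}\sqrt\lambda\,\|\Phi(x)\|_{(\hat H+2^j\lambda I)^{-1}}.$$
Start from $0$ and project onto these intervals in decreasing order of $j$. Then project onto $[-R,R]$, and call the result $\check f(x)$.

## 4 Theoretical guarantees

### 4.1 Assumptions

**Assumption 2 (Normalization).** We have $\|\Phi(x)\|\le1$, $R\ge2$, $\tau\le1$, and $a''\le1$ on $[-2R,2R]$. The function $a$ is holomorphic near $\mathcal Z$, and $|a'''|\le|a''|$ on $\mathcal Z$.

Logistic regression meets the conditions on $a$ and $\tau$ for every $R$. Indeed $\tau=1$, and $a'''/a''=-\tanh(z/2)$ has modulus at most one when $|\mathrm{Im}\,z|\le\pi/2$.

For any other GLM with $\|\Phi\|\le M$, Assumption 2 is only a choice of units. A log-partition function that is finite on $\mathbb R$ is real-analytic. Hence there is $\kappa\ge2/(MR)$ such that $a$ is holomorphic, with $|a'''|\le\kappa|a''|$, near $\{|\mathrm{Re}\,z|\le2MR,\ |\mathrm{Im}\,z|\le1/\kappa\}$. With $K'=\max\{K,\tau\kappa^2\}$, substitute
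$$
(\Phi,\ \theta,\ y,\ a(z),\ \tau)\ \mapsto\ \big(\Phi/M,\ \kappa M\theta,\ \kappa y/K',\ \kappa^2a(z/\kappa)/K',\ \tau\kappa^2/K'\big).
$$
This multiplies the excess risk by $\kappa^2/K'$. Thus our results cover every model covered by (1).

### 4.2 Main results

Define
$$
\mathcal M_n=\sup_{\theta\in\Theta}\ \sup\Big\{\operatorname{Tr}\big(H_Q(\theta)\,\Omega\big):\ 0\preceq\Omega\preceq\big(nH_P(\theta)+I\big)^{-1},\ \operatorname{Tr}\Omega\le1\Big\}.
$$
One can view $\Omega$ as the covariance of a perturbation of $\theta$ that has at most unit size and that $n$ source labels cannot resolve. The trace is its cost on the target.

**Theorem 1 (Excess risk).** *Let Assumptions 1 and 2 hold, with $n_0\ge1$.*

*(a) With probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\mathcal R_Q(\hat f)\le CR^9\log\Big(\frac{R(n+n_0)}\delta\Big)\Big(\mathcal M_n+\frac1{n_0}\Big).
$$

*(b) Every estimator $f$, including one that knows $P$ and $Q$, satisfies*
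$$\sup_{\theta^*\in\Theta}\mathbb E\,\mathcal R_Q(f)\ge\tau\mathcal M_n/300 .$$

The proof is in Appendices B.1 and B.2. Since $\mathcal R_Q(\hat f)\le9R^2$ always, choosing $\delta=1/(n+n_0)$ turns (a) into a bound in expectation. For logistic regression, the estimator is therefore minimax optimal for each pair $(P,Q)$, up to the displayed factor, whenever $n_0\ge1/\mathcal M_n$.

To compare with (1), define the *Fisher effective sample size*
$$n_F=\sup\{t\le n:\ tH_Q(\theta)\preceq nH_P(\theta)+I\ \text{ for all }\theta\in\Theta\}.$$

**Corollary 1 (Effective sample size).** *Under Assumptions 1 and 2,*
$$
\mathcal M_n\le\inf_{\rho>0}\Big\{\rho+\frac2{n_F}\sum_j\frac{\mu_{0j}}{\mu_{0j}+\rho}\Big\},\qquad n_F\ge\frac{k\,n_{\rm eff}}{\max\{1,\mu^2\}}.
$$
*If $dQ/dP\le B$, then $n_F\ge n/B$. If $\mu_{0j}\le Aj^{-2\alpha}$ with $\alpha>1/2$, then $\mathcal M_n\le C_{A,\alpha}\,n_F^{-2\alpha/(2\alpha+1)}$.*

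Theorem 1 thus implies (1), up to model constants, with one logarithm and without the spectral or support conditions.

**Remark 1 (Curvature).** For logistic regression with $dQ/dP\le B$ and the decay above, we obtain the rate $(B/n)^{2\alpha/(2\alpha+1)}+1/n_0$ with a prefactor polynomial in $R$. The prefactor in (1) is exponential.

Some shifts do carry an exponential cost, and $\mathcal M_n$ detects it. Let the source features be uniform on $(e_1\pm e_2)/\sqrt2$, and let the target feature be $e_2$. Then $n_{\rm eff}\ge n/2$, but the choice $\theta=Re_1$ gives $\mathcal M_n\ge\frac14(1+ne^{-R/\sqrt2})^{-1}$. By part (b), the exponential factor cannot be removed from a bound of the form (1).

**Remark 2 (A faster rate).** Fix the model and $R$. Take the first-order Sobolev kernel, $P=\mathcal U[0,1]$, $Q=\frac12(P+\delta_{1/2})$ and $n_0=n$. The point mass alone has $n_{\rm eff}\asymp\sqrt n$ (Wang, 2023). Hence the mixture has $n_{\rm eff}=O(\sqrt n)$ and $\mu_{0j}\gtrsim j^{-2}$, so the right side of (1) is at least of order $n^{-1/3}$. Since $\mathcal M_n$ is convex in $Q$, Corollary 1 applied to each component gives $\mathcal M_n=O(n^{-1/2})$.

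**Theorem 2 (Adaptation without target data).** *Let Assumptions 1 and 2 hold, with $n_0=0$. Fix any $Q$, and let $\nu_j\le\mu_{0j}$ be the eigenvalues of $H_Q(\theta^*)$. With probability at least $1-\delta$,*
$$
\mathcal R_Q(\check f)\le C\inf_{\rho>0}\Big\{\rho+\frac{R^8\log(Rn/\delta)}{n_F}\Big(1+\sum_j\frac{\nu_j}{\nu_j+\rho}\Big)\Big\}.
$$

Both theorems require a change of estimator. Let $\hat f_\lambda$ minimize the average of $a(f(x_i))-y_if(x_i)$ over $n_1\in[n/2,n]$ source samples, plus $\frac\lambda2\|f\|^2$. These are the candidates used by Weill and Wang (2026).

**Proposition 1 (Ridge candidates do not suffice).** *There is a sequence of Poisson models with $\|\Phi\|^2\le2$, $\|\theta^*\|=1$, $\operatorname{supp}Q\subseteq\operatorname{supp}P$, $\operatorname{rank}\Sigma_0=1$ and $n_{\rm eff}\asymp n$, such that*
$$\inf_{\lambda>0}\mathcal R_Q(\hat f_\lambda)\gtrsim n^{-4/5}$$
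*with probability tending to one.*

On these models, Theorem 1 with $n_0=n$ and Theorem 2 both give $O(n^{-1}\log n)$.

## 5 Proof outline and key intermediate results

Appendix A.1 reduces the upper bounds to distributions with at most $N=\lceil C_1(R(n+n_0)/\delta)^2\rceil$ support points. We assume this of $P$ throughout the section.

Call an event *likely* if, for every fixed $A$, it has probability at least $1-e^{-A\ell}$ once $c_0$ is large enough in terms of $A$. An intersection of $e^{O(\ell)}$ likely events is likely. At the end of the proof, $A$ and then $c_0$ are fixed as universal constants.

### 5.1 Analysis of the imputation model

Let $\theta^\circ(\lambda)$ minimize $\mathcal R_P(f_\theta)+\lambda\|\theta\|^2/(2R^2)$. We use the symmetrized divergence
$$J(z,z')=(a'(z)-a'(z'))(z-z'),\qquad \mathcal J_S(\theta,\theta')=\mathbb E_SJ(f_\theta,f_{\theta'}).$$
Convexity gives $\mathcal R_S(f)\le\mathbb E_SJ(f,f^*)$. We say that $\hat H$ is *accurate at level $\lambda$* if $\hat H+\lambda I\approx_{30}H_P(\theta^*)+\lambda I$. Accuracy at one level implies accuracy at all higher levels.

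**Theorem 3 (Directional error).** *Run Algorithm 1 on $m\le n$ source samples with $\lambda\ge\Lambda/m$. Let $\hat H$ be deterministic, accurate at level $\lambda$, and supported on the span of the features of $\operatorname{supp}P$. Then there is a deterministic $\vartheta\in\Theta^+$ with*
$$\|\vartheta-\theta^\circ(\lambda)\|\le1/10,\qquad \mathcal J_P(\vartheta,\theta^*)\le C\lambda,$$
*such that, for each fixed $u\in\mathbb H$, it is likely that the output $\tilde\theta$ satisfies*
$$|\langle u,\tilde\theta-\vartheta\rangle|\le\tfrac1{10}\sqrt{\Lambda/m}\ \|u\|_{(\hat H+\lambda I)^{-1}}.$$

The proof is in Appendix C. By (2), averaging a holomorphic function over a weighted step leaves only its linear term. This removes the bias caused by noise passing through the nonlinear link. The iterates then stay pointwise close to the population ridge path, where the regularized curvature matches that at $\theta^*$.

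**Corollary 2 (Learning the curvature).** *It is likely that Step 2 of Algorithm 2 returns an operator that is accurate at level $\Lambda/m$.*

### 5.2 Combining the ingredients

The target loss integrates $H_Q(\theta)$ along a segment that we do not know. However, up to constant factors, the functions $a''(f_\theta)$ take only $e^{O(\ell)}$ forms on the target sample, and $\mathcal C(\mathcal D_0)$ indexes them. For each form, program (3) supplies directions that control the corresponding quadratic loss. Its dual is a rescaled empirical version of the inner problem in $\mathcal M_n$. Theorem 3 and a union bound handle all these directions together.

### 5.3 Comparison with Weill and Wang (2026)

| | Bound (1) | Theorem 1 |
|---|---|---|
| Kernel | Bounded eigenfunctions, $j^{-2}$ decay | Bounded |
| Supports | Nested | Arbitrary |
| Logistic prefactor | Exponential in $R$, polylogarithmic | $R^9$, one logarithm |
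| Optimality | Worst case over bounded density ratios, square loss | Each pair $(P,Q)$ with $n_0\ge1/\mathcal M_n$ |

Our algorithms need a known bound $R$, which theirs does not. When $K/k$ is moderate, their bound can also depend more favorably on $R$ and on the noise level.

## 6 Conclusion

For kernel logistic regression, the Fisher operators of the two domains determine the minimax risk up to a polynomial in $R$ and a logarithm, given enough target covariates. For other GLMs, the gap also contains the reciprocal of the normalized dispersion $\tau$, which is large for Poisson models with large means. We have not optimized the constants or the powers of $R$, and we make no claim about practical performance. It remains open whether Theorem 1 can be attained in time polynomial in both $R$ and the sample sizes.

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
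- Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML.*
- Feng, X., He, X., Wang, C., Wang, C. and Zhang, J. (2023). Towards a unified analysis of kernel-based methods under covariate shift. *NeurIPS.*
- Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli.*
- Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*
- Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*
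- Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
- Lei, Q., Hu, W. and Lee, J. (2021). Near-optimal linear regression under distribution shift. *ICML.*
- Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? arXiv:2411.02909.
- Liu, Y., Zhang, H., Chen, Q. and Fang, C. (2025). Optimal algorithms in linear regression under covariate shift. arXiv:2502.09047.
- Lyness, J. and Moler, C. (1967). Numerical differentiation of analytic functions. *SIAM J. Numer. Anal.*
- Ma, C., Pathak, R. and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*
- Marteau-Ferey, U., Bach, F. and Rudi, A. (2019a). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS.*
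- Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019b). Beyond least-squares. *COLT.*
- Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations. *Ann. Statist.*
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
- Weill, N. and Wang, K. (2026). Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR.*

# Appendices

## A Preliminaries

We repeatedly use the identity
$$\mathcal J_S(\theta,\theta')=\int_0^1\|\theta-\theta'\|^2_{H_S(\theta'+s(\theta-\theta'))}\,ds.\tag{4}$$

### A.1 Reduction to finite supports

Let $P'$ and $Q'$ be the empirical distributions of $N$ independent draws from $P$ and $Q$. Generate the data from $(P',Q')$, with fresh responses. Conditionally on no index being drawn twice, the data have their original law. The two experiments therefore differ by at most $(n+n_0)^2/N$ in total variation.

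The classes $\{a''(f_\theta):\theta\in\Theta^+\}$ and $\{f_u^2:\|u\|\le1\}$ take values in $[0,1]$. They are $2$-Lipschitz images of linear classes with Rademacher complexity at most $2R/\sqrt N$. Symmetrization, contraction and the identity $4gh=(g+h)^2-(g-h)^2$ give
$$\mathbb E\sup_{\theta\in\Theta^+}\|H_{P'}(\theta)-H_P(\theta)\|\lesssim R/\sqrt N,$$
and likewise for $Q$. By Markov's inequality, both suprema are at most $1/(n+n_0)$ outside an event of probability $O(R(n+n_0)/\sqrt N)$. For large $C_1$, this probability and the total variation error sum to at most $\delta/2$.

On the good event, $nH_P(\theta)+I\preceq2(nH_{P'}(\theta)+I)$. Consequently,
$$\mathcal M_n(P',Q')\le2\mathcal M_n(P,Q)+1/n_0,\qquad n_F(P',Q)\ge n_F(P,Q)/2.$$
By (4), also $\mathcal J_Q(\hat\theta,\theta^*)\le\mathcal J_{Q'}(\hat\theta,\theta^*)+9R^2/n_0$.

It thus suffices to prove the upper bounds for the symmetrized divergence, with failure probability $\delta/2$, for supports of size at most $N$. In Theorem 2 we replace only $P$.

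### A.2 Properties of the GLM divergence

By Grönwall's inequality, $a''$ has no zero in $\mathcal Z$. Hence
$$a''(z)=a''(z')e^{\xi}\quad\text{with }|\xi|\le|z-z'|,\qquad z,z'\in\mathcal Z.\tag{5}$$
In particular, if $\bar\theta$ is the projection of $\theta\in\Theta^+$ onto $\Theta$, then $H_S(\theta)\approx_eH_S(\bar\theta)$.

**Lemma 1.** *Let $z,z',z''\in[-2R,2R]$.*

1. *$a''(z)\le e\,a''(z')+2J(z,z')$.*
2. *If $|z-z'|\le1$, then $J(z,z'')\lesssim J(z',z'')+a''(z'')(z-z')^2$.*
3. *$J(z,z'')\lesssim R\{J(z,z')+J(z',z'')\}$.*

*Proof.* Integrating (5) gives
$$|a'(z)-a'(z')|\ge\tfrac12a''(z)\min\{1,|z-z'|\}.\tag{6}$$
Part 1 follows from (5) when $|z-z'|\le1$, and from (6) otherwise.

For part 2, suppose first that $|z'-z''|\le1$. All curvatures involved are then within a factor $e^2$ of $a''(z'')$, and the triangle inequality gives the claim. Otherwise, $|z-z''|\le2|z'-z''|$ and
$$|a'(z)-a'(z')|\le e\,a''(z')\le2e|a'(z')-a'(z'')|.$$

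For part 3, put $d_1=|z-z'|$ and $d_2=|z'-z''|$, and let $A_1,A_2$ be the corresponding absolute increments of $a'$. Then $J(z,z'')\le(A_1+A_2)(d_1+d_2)$. If $d_1\ge\min\{1,d_2\}$, then $A_1d_2\le4RA_1d_1$. Otherwise $A_1\le e\,a''(z')d_1\le2eA_2$ by (6). The term $A_2d_1$ is symmetric. ∎

**Lemma 2 (Ridge path).** *For $\theta^\circ=\theta^\circ(\lambda)$,*
$$\|\theta^\circ\|\le\min\{R,R^3/\lambda\},\qquad\mathcal J_P(\theta^\circ,\theta^*)\le\lambda/4,\qquad H_P(\theta^\circ)+\lambda I\approx_eH_P(\theta^*)+\lambda I.$$

*Proof.* The first-order condition gives
$$0\le\mathcal J_P(\theta^\circ,\theta^*)=\lambda R^{-2}\langle\theta^\circ,\theta^*-\theta^\circ\rangle\le\lambda/4,$$
which also forces $\|\theta^\circ\|\le R$. The gradient of the source risk is monotone and has norm at most $R$ at the origin, so $\lambda R^{-2}\|\theta^\circ\|\le R$. For the last claim, multiply Lemma 1(1) by $\Phi\otimes\Phi\preceq I$ and integrate, in both directions. ∎

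We also need a moment bound for $\varepsilon=y-a'(f^*(x))$. Put $v=a''(f^*(x))\le1$. The exponential family form and (5) give
$$\log\mathbb E[e^{\pm\varepsilon}\mid x]\le v(e^\tau-1-\tau)/\tau\le v.$$
Thus $\mathbb E[\cosh\varepsilon-1\mid x]\le2v$. Since $s^2e^{|s|/2}\lesssim\cosh s-1$,
$$\mathbb E[\varepsilon^2e^{|\varepsilon|/2}\mid x]\lesssim a''(f^*(x)),\qquad \mathbb E[e^{|\varepsilon|}\mid x]\le2e.\tag{7}$$

### A.3 Covering and concentration

**Lemma 3.** *For finite $S$, we have $|\mathcal C(S)|\le(2|S|+1)^{3R^2}$. For every $\theta\in\Theta^+$, some $c\in\mathcal C(S)$ satisfies $|f_\theta-f_c|\le1$ on $S$.*

*Proof.* The count is immediate. Start from $c=0$. While $|f_\theta(x)-f_c(x)|>1$ for some $x\in S$, add $\pm\Phi(x)$ to $c$, with the sign of that difference. Each step lowers $\|\theta-c\|^2$ by at least one, so there are at most $(R+1)^2\le3R^2$ steps. At termination, $|f_c|\le R+2\le2R$ on $S$. ∎

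**Lemma 4.** *Let $S$ have at most $N$ support points. Let $\hat S$ be an i.i.d. sample of size $m'$ from $S$, and let $\nu\ge c_0\ell/m'$.*

1. *For fixed $\theta$ with $|f_\theta|\le2R$ on the support, it is likely that $H_{\hat S}(\theta)+\nu I\approx_2H_S(\theta)+\nu I$.*
2. *It is likely that $H_{\hat S}(\theta)+\nu I\approx_{2e^2}H_S(\theta)+\nu I$ for all $\theta\in\Theta^+$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). Consider $m'$ i.i.d. positive semi-definite matrices of dimension at most $N$, with mean $I$ and norm at most $b$. Their average lies between $I/2$ and $2I$ with probability at least $1-2Ne^{-m'/(8b)}$.

Part 1 is trivial if $\nu\ge1$. Otherwise, conjugate $a''(f_\theta)\Phi\otimes\Phi+\nu I$ by $(H_S(\theta)+\nu I)^{-1/2}$ and apply the bound with $b=2/\nu$. For part 2, apply part 1 to the $e^{O(\ell)}$ points of $\mathcal C(\operatorname{supp}S)$, then use Lemma 3 and (5). ∎

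## B Proofs of the results in Section 4

### B.1 Proof of Theorem 1(a)

Write $\lambda=\Lambda/m$ and $\nu=c_0\ell/n_0$, and note that $1\le n\lambda\le4\Lambda$. By Corollary 2, it is likely that $\hat H$ is accurate at level $\lambda$. It is also likely that Lemma 4(2) holds for $\mathcal D_1$ at level $\lambda$ and for $\mathcal D_0$ at level $\nu$. Condition on Step 2 and on $\mathcal D_0,\mathcal D_1$, assuming these events.

The set $\mathcal U$ is now fixed and has $e^{O(\ell)}$ elements. By Theorem 3, it is likely that $\vartheta$ satisfies the constraints defining $\hat\theta$. In that case, $\Delta=\hat\theta-\vartheta$ obeys
$$\|\Delta\|\le3R,\qquad|\langle u,\Delta\rangle|\le\|u\|_\Gamma/5\quad(u\in\mathcal U).\tag{8}$$
Fix $\theta$ on the segment from $\vartheta$ to $\hat\theta$, and let $\bar\theta$ be its projection onto $\Theta$.

*Source curvature.* Since $\Gamma\preceq I$, (8) gives $|f_\theta-f_\vartheta|\le1/5$ on $\mathcal D_1$. By (5) and Lemma 4(2),
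$$H_P(\bar\theta)+\lambda I\preceq C(H_P(\vartheta)+\lambda I).$$
Lemma 1(1), the bound $\mathcal J_P(\vartheta,\theta^*)\le C\lambda$ and accuracy show that the right side is at most $C(\hat H+\lambda I)$. Therefore
$$\Gamma\preceq C\Lambda\,(nH_P(\bar\theta)+I)^{-1}.\tag{9}$$

*Target curvature.* By Lemma 3, choose $c\in\mathcal C(\mathcal D_0)$ with $|f_c-f_\theta|\le1$ on $\mathcal D_0$. Then
$$H_{\mathcal D_0}(c)+\nu I\approx_CH_Q(\theta)+\nu I\approx_eH_Q(\bar\theta)+\nu I.$$
Let $(\rho,B)$ solve (3) for this $c$, with value $p_c$. By (8),
$$\|\Delta\|^2_{H_Q(\theta)}\lesssim(\rho+\nu)\|\Delta\|^2+\sum_i\langle u_{c,i},\Delta\rangle^2\lesssim p_c+R^2\nu.$$

Program (3) and its dual are finite-dimensional and strictly feasible. Hence $p_c=\operatorname{Tr}(H_{\mathcal D_0}(c)\Omega)$ for some $\Omega$ with $0\preceq\Omega\preceq\Gamma$ and $\operatorname{Tr}\Omega\le R^2$. Here we extend $\Omega$ by zero to $\mathbb H$, which is legitimate because $\Gamma$ preserves the span used in (3). By (9), $\Omega/(C\Lambda)$ is feasible in the definition of $\mathcal M_n$ at $\bar\theta$. Thus $p_c\lesssim\Lambda\mathcal M_n+R^2\nu$.

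Integrating over the segment with (4), we get
$$\mathcal J_Q(\hat\theta,\vartheta)\lesssim\Lambda(\mathcal M_n+1/n_0).$$

*Bias.* Rank-one choices of $\Omega$ show that $H_Q(\theta)\preceq\mathcal M_n(nH_P(\theta)+I)$ on $\Theta$. The same holds on $\Theta^+$ with an extra factor $e^2$. By (4),
$$\mathcal J_Q(\vartheta,\theta^*)\lesssim\mathcal M_n\{n\mathcal J_P(\vartheta,\theta^*)+R^2\}\lesssim\Lambda\mathcal M_n.\tag{10}$$
Lemma 1(3) now gives $\mathcal J_Q(\hat\theta,\theta^*)\lesssim R\Lambda(\mathcal M_n+1/n_0)$. This is the claim, since $R\Lambda\lesssim R^9\log(R(n+n_0)/\delta)$. ∎

### B.2 Proof of Theorem 1(b)

Fix a feasible pair $(\theta,\Omega)$. By truncating its eigen-expansion, we may assume $\Omega=\sum_{j\le d}\omega_j\otimes\omega_j$ with orthogonal $\omega_j$. For $z\in[-1,1]^d$, let
$$\theta_z=(1-1/R)\theta+\sum_jz_j\omega_j .$$
Then $\theta_z\in\Theta$ and $\|\theta_z-\theta\|\le2$.

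The Fisher information of the data about $z$ is $\mathcal I(z)=(n/\tau)[\langle\omega_i,H_P(\theta_z)\omega_j\rangle]_{ij}$. The constraint on $\Omega$ implies $[\langle\omega_i,nH_P(\theta)\omega_j\rangle]_{ij}\preceq I$. By (5), $\mathcal I(z)\preceq(e^2/\tau)I$.

Give $z$ the prior density $\prod_j\cos^2(\pi z_j/2)$, whose information matrix is $\pi^2I$. The van Trees inequality (Gill and Levit, 1995) states that, for any $b\in\mathbb R^d$ and any statistic $\psi$,
$$\mathbb E(\psi-b^\top z)^2\ge b^\top(\pi^2I+\mathbb E\,\mathcal I(z))^{-1}b.$$
The right side is at least $\tau\|b\|^2/18$.

Fix $x$ and take $b_j=f_{\omega_j}(x)$, so that $\|b\|^2=\|\Phi(x)\|_\Omega^2$. Clipping $f(x)$ to $[f_\theta(x)-2,f_\theta(x)+2]$ can only reduce its loss at $x$. After clipping, (5) shows that this loss is at least $a''(f_\theta(x))(f(x)-f_{\theta_z}(x))^2/(2e^2)$. Integrating over $Q$, the Bayes risk is at least $\tau\operatorname{Tr}(H_Q(\theta)\Omega)/(36e^2)$. Since $36e^2<300$, the result follows. ∎

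### B.3 Proof of Corollary 1

Fix a feasible $(\theta,\Omega)$, and let $(\nu_j,e_j)$ be the eigenpairs of $H_Q(\theta)\preceq\Sigma_0$. The definition of $n_F$ gives $\|H_Q(\theta)^{1/2}\Omega H_Q(\theta)^{1/2}\|\le1/n_F$, so $\nu_j\langle e_j,\Omega e_j\rangle\le1/n_F$. The terms with $\nu_j\le\rho$ contribute at most $\rho$ to $\operatorname{Tr}(H_Q(\theta)\Omega)$. There are at most $2\sum_j\mu_{0j}/(\mu_{0j}+\rho)$ other terms. This proves the first bound.

The two bounds on $n_F$ follow from $H_P(\theta)\succeq k\Sigma$ and $H_Q(\theta)\preceq\Sigma_0$, and from $H_Q(\theta)\preceq BH_P(\theta)$, respectively. Under polynomial decay, the sum is $O(\rho^{-1/(2\alpha)})$, and we take $\rho=n_F^{-2\alpha/(2\alpha+1)}$. ∎

### B.4 Proof of Theorem 2

Condition on an accurate $\hat H$, and let $\vartheta_j$ be given by Theorem 3 at level $2^j\lambda$. Call $x$ *good* if $f_{\vartheta_j}(x)\in I_j(x)$ for all $j$. By Theorem 3, Fubini's theorem and Markov's inequality, it is likely that the other points have $Q$-mass at most $1/n$. They then contribute at most $4R^2/n$ to $\mathbb E_QJ(\check f,f^*)$.

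Fix a good $x$ and an index $j$. After projection onto $I_j(x)$, the current value is within $2s_j(x)\le1/5$ of $f_{\vartheta_j}(x)$. Each later projection onto $I_i(x)$ moves it toward $f_{\vartheta_i}(x)$ without passing that point. The last projection moves it toward $f^*(x)$. On an interval, $J(\cdot,f^*(x))$ is largest at an endpoint. Lemma 1(2) therefore gives
$$J(\check f(x),f^*(x))\lesssim\sum_{i\le j}J(f_{\vartheta_i}(x),f^*(x))+a''(f^*(x))s_j(x)^2.$$

Put $\rho_j=2^jn\lambda/n_F$. The argument for (10), with $1/n_F$ in place of $\mathcal M_n$, gives $\mathcal J_Q(\vartheta_i,\theta^*)\lesssim\rho_i$. Moreover,
$$60(\hat H+2^j\lambda I)\succeq H_P(\theta^*)+(n^{-1}+2^j\lambda)I\succeq\frac{n_F}n\big(H_Q(\theta^*)+\rho_jI\big).$$
Integrating over $Q$ and summing the geometric series, we obtain for every $j$
$$\mathbb E_QJ(\check f,f^*)\lesssim\rho_j+\frac\Lambda{n_F}\Big(1+\sum_i\frac{\nu_i}{\nu_i+\rho_j}\Big).$$
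Given $\rho$, take the smallest $j$ with $\rho_j\ge\rho$. Then $\rho_j\le2\rho+4\Lambda/n_F$. If there is no such $j$, then $\rho\ge R^2$, and the trivial bound $4R^2$ suffices. ∎

### B.5 Proof of Proposition 1

Let $\beta=n^{-2/5}$ and $\mathcal X=\{0,\dots,n^3\}$. Put $\Phi(0)=\beta e_0$, and $\Phi(x)=\beta e_0+e_x$ for $x\ge1$. Let $P$ be uniform, $Q=\delta_0$ and $\theta^*=e_0$, so that $f^*\equiv\beta$. The inequality $f_u(0)^2\le2\mathbb E_Pf_u^2+2\|u\|^2/n^3$ gives $n_{\rm eff}\asymp n$.

With probability tending to one, the training covariates are distinct and nonzero, at least a quarter of the responses vanish, and $\bar y=1+\beta+o(\beta)$. Here bars denote training averages.

Fix any $\lambda>0$. Write $b=\hat f_\lambda(0)$, $t_i=\hat f_\lambda(x_i)-b$ and $r_i=y_i-e^{b+t_i}$. The first-order conditions are
$$t_i=r_i/(n_1\lambda),\qquad \bar r=\lambda b/\beta^2.$$
Suppose $b\ge\beta/2$. Then $\bar t>0$. With $\psi(t)=e^t-1-t\ge0$,
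$$\bar y=\bar r+e^b\,\overline{e^{t}}\ \ge\ 1+b+\frac\lambda{2\beta}+\overline{\psi(t)}.$$
If $\lambda\ge\beta^2$, the third term is at least $\beta/2$. Otherwise, each zero response has $t_i<0$ and $|t_i|e^{|t_i|}=e^b/(n_1\lambda)\ge n^{-1/5}$, so $\overline{\psi(t)}\gtrsim n^{-2/5}=\beta$.

In all cases $b\le(1-c)\beta$ for a universal $c>0$, uniformly in $\lambda$. Hence $\mathcal R_Q(\hat f_\lambda)\gtrsim\beta^2=n^{-4/5}$. ∎

## C Proofs for the imputation model

We work in the complexification of the span of the features of $\operatorname{supp}P$. The component of $u$ orthogonal to this span plays no role. The inner product is linear in its second argument, so $f_\theta(x)$ is holomorphic in $\theta$. In this appendix, $C$ may depend on the exponent $A$ in the definition of "likely", but not on $c_0$.

Put $\Lambda'=m\lambda\ge\Lambda$ and $\|\theta\|_\infty=\max_{\operatorname{supp}P}|f_\theta|$. Write
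$$\theta_t^\circ=\theta^\circ(\lambda_t),\qquad v_t=a''(f_{\theta_t^\circ}),\qquad W_t=H_P(\theta_t^\circ)+\lambda_tR^{-2}I.$$
Accuracy and Lemma 2 give
$$M_t/(90R^2)\preceq W_t\preceq90M_t.\tag{11}$$
Define the norm $|z|_t=t\|z\|_{M_t}$ and its dual $|u|_t^*=t^{-1}\|u\|_{M_t^{-1}}$. Then
$$|\Phi(x)|_t^*\le(t\Lambda')^{-1/2},\qquad\|z\|_\infty\le(t\Lambda')^{-1/2}|z|_t.\tag{12}$$

### C.1 The population recursion

On the convex open set $U_t=\{\|\theta-\theta_t^\circ\|_\infty<1/3\}$, define the holomorphic map
$$T_t(\theta)=\theta-\frac\eta tM_t^{-1}\Big[\mathbb E_P\{(a'(f_\theta)-a'(f^*))\Phi\}+\frac{\lambda_t}{R^2}\theta\Big].$$
It is the mean of one update, and it fixes $\theta_t^\circ$.

*Contraction.* Let $\theta,\theta'\in U_t$, $z=\theta-\theta'$ and $\gamma=\eta/t\le1/500$. Then $T_t(\theta)-T_t(\theta')=z-\gamma M_t^{-1}Bz$, where
$$B=\mathbb E_P[d\,\Phi\otimes\Phi]+\lambda_tR^{-2}I$$
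and $d(x)$ averages $a''$ along the segment. By (5), $|d-v_t|\le(e^{1/3}-1)v_t\le v_t/2$. Therefore
$$\mathrm{Re}\langle z,Bz\rangle\ge\tfrac12\|z\|_{W_t}^2,\qquad|\langle z',Bz\rangle|\le\tfrac32\|z'\|_{W_t}\|z\|_{W_t}\quad\text{for all }z'.$$
By (11), $\|Bz\|^2_{M_t^{-1}}\le203\|z\|_{W_t}^2$. Expanding the square gives
$$\|z-\gamma M_t^{-1}Bz\|_{M_t}^2\le\|z\|_{M_t}^2-\tfrac\gamma2\|z\|_{W_t}^2.$$
Using (11) again, and then $M_t\preceq M_{t-1}$, we obtain
$$\|T_t(\theta)-T_t(\theta')\|_{M_t}\le\Big(1-\frac{200R}t\Big)\|z\|_{M_t},\qquad|T_t(\theta)-T_t(\theta')|_t\le|z|_{t-1}.\tag{13}$$

*Motion of the ridge path.* Let $g=\theta_t^\circ-\theta_{t-1}^\circ$. Subtracting the first-order conditions and using $\lambda_{t-1}-\lambda_t=\lambda_{t-1}/t$ gives
$$\mathcal J_P(\theta_t^\circ,\theta_{t-1}^\circ)+\frac{\lambda_{t-1}}{R^2}\|g\|^2\le\frac{\lambda_{t-1}}{tR}\|g\|.$$
Thus $\|g\|\le R/t\le1/100$. The left side is then at least $\frac12\|g\|_{W_t}^2$, and the right side is at most $2\lambda_t/t^2$. By (11), $\|g\|_{M_t}\le19R\sqrt{\lambda_t}/t$.

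*Tracking.* Set $\vartheta_{t_0}=0$ and $\vartheta_t=T_t(\vartheta_{t-1})$. These vectors are real. We claim that
$$\|\vartheta_t-\theta_t^\circ\|_{M_t}\le\sqrt{\lambda_t}/10.\tag{14}$$
At $t=t_0$, we have $\lambda_t\ge100R^3$. Lemma 2 gives $\|\theta_t^\circ\|\le1/100$, and accuracy gives $M_t\preceq60\lambda_tI$. So (14) holds.

If (14) holds at $t-1$, then $\|\vartheta_{t-1}-\theta_t^\circ\|\le0.11$. Hence
$$\|\theta-\vartheta_{t-1}\|_\infty\le1/5\quad\Longrightarrow\quad\theta\in U_t.\tag{15}$$
By (13) and $\sqrt{\lambda_{t-1}}\le(1+1/t)\sqrt{\lambda_t}$,
$$\|\vartheta_t-\theta_t^\circ\|_{M_t}\le\Big(1-\frac{200R}t\Big)\Big(1+\frac{1+190R}t\Big)\frac{\sqrt{\lambda_t}}{10}\le\frac{\sqrt{\lambda_t}}{10}.$$

Take $\vartheta=\vartheta_m$. Then (14) gives $\|\vartheta-\theta^\circ(\lambda)\|\le1/10$. Together with accuracy and Lemmas 1(2) and 2, it also gives $\mathcal J_P(\vartheta,\theta^*)\le C\lambda$.

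If $m\le t_0$, the base case applies at level $\lambda$, and Theorem 3 holds with $\tilde\theta=\vartheta=0$. We assume $m>t_0$ from now on.

### C.2 One stochastic step

Let $\Psi_{s,t}=T_t\circ\dots\circ T_{s+1}$, with $\Psi_{s,s}$ the identity. Call $\theta$ *$s$-stable* if, for all $s\le t\le m$, the point $\Psi_{s,t}(\theta)$ is defined and
$$\|\Psi_{s,t}(\theta)-\vartheta_t\|_\infty\le1/10.$$
Put $\varrho_s=\sqrt{s\Lambda'}/10$. Induction on $t$, using (12), (13) and (15), gives the following fact.

> (S) On the $|\cdot|_s$-ball of radius $\varrho_s$ around an $s$-stable point, each $\Psi_{s,t}$ is holomorphic and $1$-Lipschitz from $|\cdot|_s$ to $|\cdot|_t$. For $t<m$, its values lie in $U_{t+1}$.

For the analysis, multiply $w_s$ by $\chi_s=\mathbf 1\{|\varepsilon_s|\le(A+2)\ell\}$. By (7), all $\chi_s$ equal one with probability at least $1-e^{-A\ell}/2$. Also $\mathbb P(\chi_s=0)\le1/n$.

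Condition on the past, and suppose that $\theta_{s-1}$ is $(s-1)$-stable. Put
$$r=y_s-a'(f_{\theta_{s-1}}(x_s)),\qquad h=\frac\eta sM_s^{-1}r\,\Phi(x_s),\qquad\bar h=\mathbb Eh,\qquad z=w_s\chi_sh.$$
For a point $p$ determined by the past, we have $\theta_s=p+z$ and $T_s(\theta_{s-1})=p+\bar h$. The latter point is $s$-stable.

*Size of the step.* Decompose
$$r=\varepsilon_s+[a'(f^*)-a'(f_{\theta_s^\circ})](x_s)+[a'(f_{\theta_s^\circ})-a'(f_{\theta_{s-1}})](x_s).$$
The second term has modulus at most $2R$ and square at most $J(f_{\theta_s^\circ},f^*)$. The third has modulus at most $v_s/2$. By (7),
$$\mathbb E\big[|r|^2e^{|r|/(2R)}\mid x_s\big]\le C\{a''(f^*)+J(f_{\theta_s^\circ},f^*)+v_s\}(x_s).$$
Multiplied by $\Phi\otimes\Phi$ and integrated, the right side is at most $CM_s$, by accuracy, Lemma 2 and (11). Hence
$$\mathbb E\big[e^{|r|/(2R)}|\langle u,h\rangle|^2\big]\le C\eta^2\qquad\text{whenever }|u|_s^*\le1.\tag{16}$$
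By Cauchy–Schwarz, $|\bar h|_s\le C\eta$ and $|\mathbb E(1-\chi_s)h|_s\le C\eta/\sqrt n$. Since $|r|\le|\varepsilon_s|+3R$, we also have
$$|z|_s\le2\eta\chi_s|r|\sqrt{s/\Lambda'}\le b_s:=C\eta\ell\sqrt{s/\Lambda'}.\tag{17}$$
For large $c_0$, both $|\bar h|_s$ and $b_s$ are at most $\varrho_s/4$. Thus (S) applies on the ball of radius $\varrho_s/2$ around $p$.

Fix $t\in[s,m]$ and $u$ with $|u|_t^*\le1$. Define
$$G(\cdot)=\langle u,\Psi_{s,t}(\cdot)\rangle,\qquad X=G(p+z)-G(p),\qquad\xi_s=G(p+z)-G(p+\bar h).$$

**Lemma 5 (Mean).** $|\mathbb E\xi_s|\le C\eta/\sqrt s$.

*Proof.* The power series of $\omega\mapsto G(p+\omega\chi_sh)$ converges uniformly on $|\omega|\le2$. Since $w_s$ is independent of $(x_s,y_s)$, (2) gives
$$\mathbb EX=G'(p)\,\mathbb E[\chi_sh].$$
As $G$ is $1$-Lipschitz, this differs from $G'(p)\bar h$ by at most $C\eta/\sqrt n$. Cauchy's estimates on the ball of radius $\varrho_s/2$ give
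$$|G(p+\bar h)-G(p)-G'(p)\bar h|\le4|\bar h|_s^2/\varrho_s\le C\eta^2/\sqrt{s\Lambda'}\le C\eta/\sqrt s.$$
Combine the two bounds and use $s\le n$. ∎

**Lemma 6 (Variance).** $\mathbb E[e^{|r|/(2R)}|X|^2]\le C\eta^2$.

*Proof.* Write $\|Y\|_{\sim}=(\mathbb E[e^{|r|/(2R)}|Y|^2])^{1/2}$. For $s\le j\le t$, put
$$D_j=\Psi_{s,j}(p+z)-\Psi_{s,j}(p),\qquad V_j=\sup_{|u'|_j^*\le1}\|\langle u',D_j\rangle\|_\sim.$$
By (S), $|D_j|_j\le b_s$. By (16), $V_s\le C\eta$.

On $U_{j+1}$ we have $|a'''(f_\theta)|\le\frac32v_{j+1}$. Taylor's formula therefore gives
$$D_{j+1}=T_{j+1}'(\Psi_{s,j}(p))\,D_j-\frac\eta{j+1}M_{j+1}^{-1}\mathbb E_P[q\,\Phi],\qquad|q|\le v_{j+1}|f_{D_j}|^2.$$
The derivative does not depend on $(x_s,y_s,w_s)$, and it is nonexpansive by (13). So the first term contributes at most $V_j$ to $V_{j+1}$.

For the second term, take $|u'|_{j+1}^*\le1$ and put $g=M_{j+1}^{-1}u'/(j+1)$. Then $\|g\|_{M_{j+1}}\le1$. By Cauchy–Schwarz, the pairing of the second term with $u'$ has modulus at most
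$$\eta\,\big(\mathbb E_P\,v_{j+1}|f_{D_j}|^2\big)^{1/2}\big(\mathbb E_P\,v_{j+1}|f_{D_j}|^2|f_g|^2\big)^{1/2}.$$
By (11), the first root is at most $\sqrt{90}\,b_s/j$. By (12), $\|f_{D_j}(x)\|_\sim\le V_j/\sqrt{j\Lambda'}$ for each $x$. Fubini's theorem and (11) then bound the $\|\cdot\|_\sim$-norm of the second root by $\sqrt{90}\,V_j/\sqrt{j\Lambda'}$. Thus
$$V_{j+1}\le V_j\Big(1+\frac{90\,\eta\,b_s}{j^{3/2}\sqrt{\Lambda'}}\Big).$$
Since $\sum_{j\ge s}j^{-3/2}\le3/\sqrt s$, we conclude that $V_t\le V_s\exp(C\eta^2\ell/\Lambda')\le2V_s$ for large $c_0$. ∎

### C.3 Proof of Theorem 3

Let $\sigma$ be the first $s\le m$ at which $\theta_s$ is not $s$-stable, with $\sigma=\infty$ if there is none. This is a stopping time, and $\sigma>t_0$. By (S) and (17), $\Psi_{\sigma,t}(\theta_\sigma)$ is still defined when $\sigma\le t$. For fixed $t$ and $u$, the increments telescope:
$$Z_t(u):=\sum_{s=t_0+1}^{\sigma\wedge t}\xi_s=\langle u,\Psi_{\sigma\wedge t,t}(\theta_{\sigma\wedge t})-\vartheta_t\rangle.$$

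Let $|u|_t^*\le1$ and $\alpha=\sqrt\ell/(\eta\sqrt t)$. By (S) and (17),
$$\alpha|X|\le2|r|\sqrt{\ell/\Lambda'}\le|r|/(2R).$$
We use the inequality $e^y\le1+y+y^2e^{|y|}/2$ with Lemmas 5 and 6. On $\{\sigma\ge s\}$, they give
$$\mathbb E\big[e^{\alpha\,\mathrm{Re}\,\xi_s}\mid\text{past}\big]\le\exp\big(C\alpha\eta/\sqrt s+C\alpha^2\eta^2\big).$$
Iterating yields $\mathbb Ee^{\alpha\,\mathrm{Re}\,Z_t(u)}\le e^{C\ell}$. Apply Markov's inequality with $\pm u$ and $\pm\mathrm iu$, and use homogeneity. For each fixed $(t,u)$, it is likely that
$$|Z_t(u)|\le C\eta\sqrt{t\ell}\;|u|_t^*\le\tfrac1{10}\sqrt{t\Lambda}\;|u|_t^*.\tag{18}$$

Take a union bound over $t\le m$ and $u=\Phi(x)$ with $x\in\operatorname{supp}P$. By (12), all these $|Z_t(u)|$ are at most $1/10$. If $\sigma\le m$, this says that $\theta_\sigma$ is $\sigma$-stable, a contradiction. So it is likely that $\sigma=\infty$.

When this holds and no truncation occurs, Algorithm 1 never leaves $\mathcal Z$, and $Z_m(u)=\langle u,\theta_m-\vartheta\rangle$. Apply (18) at $t=m$ to the given $u$ and take real parts. ∎

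### C.4 Proof of Corollary 2

We show by induction that $\hat H$ is accurate at level $\lambda'=\Lambda/|S|$ when batch $S$ is visited. For the first batch, $\hat H=0$ is accurate because $\lambda'\ge1$.

Condition on the earlier batches and assume accuracy. By Theorem 3 and a union bound over the support, it is likely that the output $\theta$ satisfies $\|\theta-\theta^\circ(\lambda')\|_\infty\le1/5$. The point $\theta^\circ=\theta^\circ(\lambda')$ is deterministic, so Lemma 4(1) applies to it on the same batch. With (5) and Lemma 2,
$$H_S(\theta)+\lambda'I\ \approx_{e^{1/5}}\ H_S(\theta^\circ)+\lambda'I\ \approx_2\ H_P(\theta^\circ)+\lambda'I\ \approx_e\ H_P(\theta^*)+\lambda'I.$$
Halving the level costs another factor of two, and $4e^{6/5}<30$. Hence $H_S(\theta)$ is accurate at level $\lambda'/2$. A union bound over the batches completes the proof. ∎
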